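# Regret Matching With a Rising Broadcast Price Attains the Best Polynomial-Time Guarantee for Submodular Sensor Activation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sensors that wake up according to regret matching approach the correlated equilibria of the activation game, but these equilibria can be very wasteful. We show that one slowly rising price, common to all sensors and set without feedback, removes as much waste as any efficient scheduler can guarantee to remove, unless P = NP. Let the end-user utility $f$ be monotone submodular, let the energy cost $c$ be additive across sensors, and put $V(K)=\max(Kf-c)$. Sensors start asleep, earn $K$ times their marginal contribution, and run constant step size regret matching with sufficient inertia. If $K$ rises slowly and geometrically to 1, the expected net utility is at least $\int_0^1V(K)\,dK/K$, less an arbitrarily small fraction of $\max f$. The time required is polynomial in the local sensor density and otherwise independent of network size. For every nonzero curve $V$ arising from rational data and positive costs, exceeding this integral by a fixed amount is NP-hard. The best constant price guarantees only $\max_K(1-K)V(K)/K$, which can be an arbitrarily small fraction of the integral. We also prove an envelope inequality for regret matching in general slowly varying potential games, and a lifetime guarantee for slowly moving targets.**

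***Index Terms*—Correlated equilibrium, dynamic pricing, network lifetime, potential game, price of anarchy, regret matching, sensor activation, submodular maximization.**

## I. INTRODUCTION

An unattended ground sensor network must observe its targets while keeping most of its nodes asleep. Krishnamurthy, Maskery and Yin [1] proposed that each node make this decision for itself, using a constant step size version of the regret matching procedure of Hart and Mas-Colell [2]. They studied convergence to the set of correlated equilibria and observed that a deterministic equilibrium is a local optimum of utility minus energy. From this they suggested that the method is competitive with centralized deployment. They also introduced a network manager who tunes a broadcast price by stochastic gradient search.

Local optimality does not settle the comparison, and so we ask: how well can selfish adaptive sensors perform when the only available control is one common price? For submodular utilities, Theorems 3.2–3.4 answer this in terms of a single curve. Let $V(K)$ be the largest value of $K$ times utility minus energy, and draw $V(K)/K$ over $0<K\le1$. The best constant price guarantees the *largest rectangle* under the curve. A slowly rising price guarantees the *whole area*. Guaranteeing more is NP-hard.

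The contributions are the following. Throughout, sensors have sufficient inertia, and utility estimates are exact unless noise is mentioned.

- **An envelope inequality (Theorem 3.1).** Along any smooth, slowly traversed path of finite potential games, regret matching gains in expectation at least the integral of the worst equilibrium value of the derivative of the potential.
- **A finite-time guarantee (Theorem 3.2).** For monotone submodular utility, costs that are additive across sensors, and a sleeping initial state, a geometric price ramp attains the area up to an explicit additive error. The bound allows unbiased noise. A version for exact estimates covers ramps as fast as the adaptation of the sensors.
- **Two matching limits (Theorems 3.3 and 3.4).** For every curve there is a coverage network on which neither a constant price nor an argument based only on vanishing regret gives more than the rectangle. For every nonzero rational curve, beating the area is NP-hard.
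- **A lifetime guarantee (Theorem 3.5).** For slowly moving Markovian targets and large batteries, local counters let the network meet any centrally feasible lifetime. Each target receives a fraction $1-1/e$ of its specified utility, less a small additive error.

Why should the history of the price matter, if the final game is the same? Utility obtained cheaply at a low price becomes surplus when the price rises. We show that regret matching does not, in expectation, give this surplus back, although sensors move simultaneously, act on old information and may return to sleep.

The usual efficiency bounds for learning in submodular games are price of anarchy bounds [3], [4]. They apply to all equilibria and are therefore limited by the worst one. They can be improved by redesigning the utilities or the potential [5], [6]. Log-linear learning selects potential maximizers [7], but may need exponential time. The closest work on steering is that of Balcan *et al.* [8], who obtain logarithmic guarantees in covering games when an authority computes a good solution and advertises it. The mediator of [9] has access to the game and makes player-specific payments. Our manager observes nothing and knows only a few bounds on parameters.

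Centralized maximization of $f-c$ is studied in [10]–[13]. The strongest guarantee we know there is $f(O)-c(O)-c(O)\ln(f(O)/c(O))$ for a comparison set $O$ [12]; see also [11]. Our integral implies this bound, and is larger when different nonempty sets are optimal at different prices. Raising a price resembles lowering the threshold of a greedy algorithm [14], and tracking local optima along a path is the idea of the annealing algorithm in [15]. What is new here is that a standard learning rule carries out such a computation, and that the resulting guarantee is optimal curve by curve. We use squared regret as a storage function, in the spirit of passivity in population games [16]. Related potential estimates appear for gradient descent in [17] and for regret matching$^+$ in [18].

Section II gives the model and the algorithms. Section III contains the analysis, Section IV evaluates the bounds, and Section V concludes. The Appendix constructs the networks on which constant prices fail.

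## II. DECENTRALIZED ACTIVATION WITH A BROADCAST PRICE

### A. Network Model and Utility Function

There are $N$ sensors. Sensor $i$ owns a finite set $E_i$ of components, and these sets partition $E$. It chooses a mode $S^i$ from a family $\mathcal A_i$ of at most $m+1$ subsets of $E_i$, which includes the sleep mode $\emptyset$. A joint action is identified with $S=\bigcup_iS^i$. For *on/off* sensors, $E_i=\{i\}$ and $m=1$.

We make two assumptions.

**(A1)** The end-user utility is $f=\sum_rf_r$, with one term for each target. Each $f_r:2^E\to\mathbb R$ is monotone and submodular, vanishes at $\emptyset$, and depends on the components of at most $d$ sensors.

**(A2)** Each $\mathcal A_i$ is closed under unions. The energy cost is $c(S)=\sum_ic_i(S^i)$, where $c_i\ge0$, $c_i(\emptyset)=0$ and $c_i(a\cup b)\le c_i(a)+c_i(b)$.

Every normalized monotone submodular function satisfies (A1) with $d=N$. A typical $f_r$ is an increasing concave function of the total signal received from target $r$. Assumption (A2) is automatic for on/off sensors with nonnegative costs. In a *coverage network*, sensors are on/off, and a target contributes a fixed weight if some active sensor sees it.

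At price $K$, sensor $i$ has utility

$$u^i_K(S)=K\,[f(S)-f(S\setminus E_i)]-c_i(S^i).\tag{1}$$

A unilateral move changes this utility by the same amount as it changes the *potential*

$$W_K(S)=Kf(S)-c(S).\tag{2}$$

The system objective is the *net utility* $W_1$. Write $F=f(E)$ and $v_i=f(E_i)$, so that $\sum_iv_i\le dF$. Sensors with $v_i=0$ are left asleep and ignored.

The reward in [1] approximates a marginal contribution and also accounts for channel contention. Model (1) uses the exact marginal contribution and omits contention.

### B. Adaptive Filter and Price Schedule

The filter is defined for any sequence of finite games with utilities $u^i_n$. For modes $a,b$ put

$$g^i_n(a,b;S)=\mathbf 1\{S^i=a\}\,[u^i_n(b,S^{-i})-u^i_n(S)].\tag{3}$$

**Algorithm 2.1: Regret Matching With Constant Step Size [1], [2]:** Fix a step size $\varepsilon\in(0,1]$, inertia parameters $\mu_i$, and an initial joint action $S_1$. Set $R^i_0=0$. For $n=1,2,\dots$, sensor $i$ does the following.

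1. *Regret update:* For $a\ne b$, set
$$R^i_n(a,b)=(1-\varepsilon)R^i_{n-1}(a,b)+\varepsilon\big[g^i_n(a,b;S_n)+\mathbf 1\{S^i_n=a\}\,\xi^i_n(b)\big].\tag{4}$$
2. *Action update:* Independently of the other sensors, move to $b\ne S^i_n$ with probability
$$R^i_n(S^i_n,b)^+/\mu_i,\tag{5}$$
and otherwise keep the current mode.

We set $R^i_n(a,a)=0$. Given the past and $S_n$, the estimation error $\xi^i_n(b)$ has mean zero and variance at most $\sigma_i^2$.

**Algorithm 2.2: Price Ramp:** Fix $\rho\in(0,1)$ and an integer $T\ge1$. Start from $S_1=\emptyset$ and run Algorithm 2.1 on the utilities (1) with prices

$$K_n=(1-\rho)^{T-n}\quad(0\le n\le T),\qquad K_n=1\quad(n>T).\tag{6}$$

*Discussion of Algorithms 2.1 and 2.2:*

*i) Information:* A sensor needs only its own utility differences. Since (6) is fixed in advance, a common starting time can replace the broadcasts.

*ii) Sufficient inertia:* Suppose the games have potentials $\Phi_n$. Let $L_{ij}=L_{ji}$ be the supremum, over $n$ and all actions, of

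$$|\Phi_n(b_i,b_j,\cdot)-\Phi_n(a_i,b_j,\cdot)-\Phi_n(b_i,a_j,\cdot)+\Phi_n(a_i,a_j,\cdot)|.$$

We call the inertia *sufficient* if $\mu_i\ge m\sum_{j\ne i}L_{ij}$ and the probabilities (5) always sum to at most 1.

*iii) Inertia in the activation game:* Under (A1) and (A2), with prices at most 1 and exact estimates, it suffices to take

$$\mu_i=\mu v_i,\qquad \mu\ge m(2d+m).\tag{7}$$

Indeed, a move by sensor $i$ changes $f_r$ by at most $f_r(E_i)$, so $\sum_{j\ne i}L_{ij}\le2(d-1)v_i$. Also, a move from $a$ to $b$ requires a positive past gain, hence $c_i(b)\le c_i(a)+v_i$. Ordering modes by first visit shows that every visited mode costs at most $mv_i$. All gains are therefore at most $(m+1)v_i$, and the probabilities (5) sum to at most $m(m+1)/\mu\le1$.

With noise we write $\sigma_i=\sigma v_i$. We then assume in addition that the noise is bounded and that $\mu$ is large enough for the probabilities (5) to sum to at most 1.

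### C. Performance Benchmarks

For $0<K\le1$ define

$$V(K)=\max_SW_K(S),\quad p(K)=\frac{V(K)}K,\quad H(K)=\int_0^Kp(s)\,ds,\quad B(K)=(1-K)p(K).\tag{8}$$

Put $V(0)=0$, and $B(K)=0$ for $K>1$. We call $V$ the *profile* of the network. It is $F$-Lipschitz, and $p(K)=\max_S[f(S)-c(S)/K]$ is nondecreasing with values in $[0,F]$. Thus $H(1)$ is the area under $p$, and $B(K)$ is the area of an inscribed rectangle.

Integrating over $[e^{-\beta},1]$ gives, for every joint action $O$ and every $\beta\ge0$,

$$H(1)\ge(1-e^{-\beta})f(O)-\beta c(O).\tag{9}$$

Optimizing over $\beta$ recovers the bound of [12].

If all nonempty modes have positive cost, then $V$ is convex, piecewise linear and zero near the origin. On $[0,1]$ it therefore has the form

$$V(K)=\sum_{j=1}^J(Ka_j-b_j)^+,\qquad0<b_j<a_j.\tag{10}$$

In this case $H(1)=\sum_j[a_j-b_j-b_j\ln(a_j/b_j)]$.

## III. GAME THEORETIC ANALYSIS OF THE PRICE RAMP

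### A. Correlated Equilibrium and the Basic Inequality

**Definition 3.1:** A distribution $\pi$ on joint actions is a *correlated equilibrium* of a game if $\mathbf E_\pi g^i(a,b;S)\le0$ for all $i,a,b$. As in [1], play is summarized by the discounted empirical measure

$$z_n(S)=\varepsilon\sum_{t\le n}(1-\varepsilon)^{n-t}\,\mathbf 1\{S_t=S\}.$$

Put

$$\lambda=\frac{1-\varepsilon}{\varepsilon},\qquad D_n=\sum_i\frac1{\mu_i}\sum_{a,b}\big(R^i_n(a,b)^+\big)^2.$$

The next lemma says that the sensors' own moves raise the potential by enough to pay for all their squared regrets.

**Lemma 3.1:** Run Algorithm 2.1 with sufficient inertia on games with deterministic potentials $\Phi_1,\Phi_2,\dots$, and let $\Phi_0$ be any function of the joint action. Then for every $n\ge1$,

$$\begin{aligned}\mathbf E\,\Phi_n(S_{n+1})\ge{}&\Phi_0(S_1)+\sum_{t=1}^n\mathbf E\,[\Phi_t(S_t)-\Phi_{t-1}(S_t)]\\&+\frac12\sum_{t=1}^n\mathbf ED_t+\frac\lambda2\,\mathbf ED_n-n\varepsilon m\sum_i\frac{\sigma_i^2}{\mu_i}.\end{aligned}\tag{11}$$

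*Proof:* Condition on everything up to the regret update of period $t$, and let $q_i$ be the probability that sensor $i$ moves. Carry out the moves one at a time. Each earlier mover $i$ alters the gain of a later mover $j$ by at most $L_{ij}$. By independence, the conditional mean of $\Phi_t(S_{t+1})-\Phi_t(S_t)$ is at least

$$\sum_i\frac1{\mu_i}\sum_{a,b}R^i_t(a,b)^+\,g^i_t(a,b;S_t)-\sum_{i<j}L_{ij}q_iq_j.\tag{12}$$

The Cauchy–Schwarz inequality gives $q_i^2\le m\mu_i^{-2}\sum_{a,b}(R^i_t(a,b)^+)^2$. Hence

$$\sum_{i<j}L_{ij}q_iq_j\le\frac12\sum_iq_i^2\sum_{j\ne i}L_{ij}\le\frac{D_t}2.$$

For the first sum in (12), fix $i,a,b$. Write $x=R_t^+$ and $y=R_{t-1}^+$, and let $\hat g$ be the bracket in (4). Then

$$x\hat g=\frac{x\,(R_t-(1-\varepsilon)R_{t-1})}\varepsilon\ge\frac{x^2-(1-\varepsilon)xy}\varepsilon\ge x^2+\frac\lambda2(x^2-y^2).$$

At most $m$ coordinates of each sensor receive noise. For such a coordinate, $R_t=Z+\varepsilon\xi$ with $Z$ determined before $\xi$, and so

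$$\mathbf E[x\xi]=\mathbf E\big[((Z+\varepsilon\xi)^+-Z^+)\,\xi\big]\le\varepsilon\sigma_i^2.$$

Combining these estimates,

$$\mathbf E[\Phi_t(S_{t+1})-\Phi_t(S_t)]\ge\frac12\mathbf ED_t+\frac\lambda2\mathbf E[D_t-D_{t-1}]-\varepsilon m\sum_i\frac{\sigma_i^2}{\mu_i}.$$

Sum over $t$ and use $D_0=0$. ∎

### B. Slowly Varying Potential Games

This subsection does not require (A1) or (A2) except where stated.

**Theorem 3.1:** Let $\Phi(s,\cdot)$, $0\le s\le1$, be potentials of finite games, continuously differentiable in $s$. Let $\mathcal C_s$ be the corresponding sets of correlated equilibria. Fix $\varepsilon$, the initial action, and inertia that is sufficient along the whole path. Run Algorithm 2.1 with exact estimates, using game $s_n=\min(n/T,1)$ in period $n$. Then the following hold.

1. For each $T$, the distance from $z_n$ to $\mathcal C_1$ tends to zero almost surely.
2. We have
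$$\liminf_{T\to\infty}\ \inf_{n>T}\ \mathbf E\,\Phi(1,S_n)\ge\Phi(0,S_1)+\int_0^1\min_{\pi\in\mathcal C_s}\mathbf E_\pi\,\partial_s\Phi(s,S)\,ds.\tag{13}$$

*Interpretation of Theorem 3.1:* The envelope theorem [19] expresses an optimal value as the integral of a partial derivative along global maximizers. Part 2 is a one-sided version for learners who only approach equilibrium. The equilibrium sets may be large and may change discontinuously with $s$. For $\Phi(s,\cdot)=sf-c$, the integrand is the smallest expected end-user utility at an equilibrium for price $s$. Here $f$ and $c$ are arbitrary, so contention is allowed if each sensor is charged for its marginal effect.

*Proof:* Apply (11) with $\Phi_n=\Phi(s_n,\cdot)$. Since $\Phi$ and $\partial_s\Phi$ are bounded, $\sum_{t\ge1}\mathbf ED_t\le C$ with $C$ independent of $T$. In particular $D_n\to0$ almost surely. After time $T$, the difference between $R^i_n(a,b)$ and the $z_n$-average of the gain (3) in the final game tends to zero. Every limit point of $z_n$ therefore lies in $\mathcal C_1$, which proves part 1.

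For $s\in(0,1]$ put $t=\lceil sT\rceil$ and

$$\psi_T(s)=\sum_S\mathbf Ez_t(S)\,\partial_s\Phi(s,S).$$

The kernel $\varepsilon(1-\varepsilon)^k$ does not depend on $T$, and $\partial_s\Phi$ is bounded and uniformly continuous. Hence the first sum in (11), for any $n\ge T$, equals $\int_0^1\psi_T+o(1)$.

Take a subsequence of $T$ that realizes $\liminf\int\psi_T$. Since $\int_0^1\mathbf ED_{\lceil sT\rceil}\,ds\le C/T$, along a further subsequence $\mathbf ED_{\lceil sT\rceil}\to0$ for almost every $s$. Fix such an $s>0$. The $\mathbf Ez_t$-average of each gain in game $s$ equals $\mathbf ER^i_t(a,b)+o(1)$, and the mass of $\mathbf Ez_t$ tends to 1. So all limit points of $\mathbf Ez_t$ lie in $\mathcal C_s$, and $\liminf\psi_T(s)$ is at least the integrand in (13). That integrand is lower semicontinuous, because $s\mapsto\mathcal C_s$ has a closed graph. Fatou's lemma completes the proof. ∎

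As a first application, we treat modes that cannot be combined, such as the pointing directions of a camera. The path below joins the thinning of [15] with the exponential weight of [11]. Let $S[s]$ retain each sensor's report independently with probability $s$.

**Corollary 3.1:** Let $f$ satisfy (A1), let the mode families be arbitrary, and let $c$ be additive across sensors. Apply Theorem 3.1 to $\Phi(s,S)=e^{s-1}\mathbf Ef(S[s])-sc(S)$. Then for every joint action $O$,

$$\liminf_{T\to\infty}\ \inf_{n>T}\ \mathbf EW_1(S_n)\ge(1-1/e)f(O)-c(O).$$

*Proof:* Put

$$w^i(S)=e^{s-1}\mathbf E\big[f(S^i\cup S^{-i}[s])-f(S^{-i}[s])\big]-c_i(S^i).$$

The utilities $sw^i$ have potential $\Phi(s,\cdot)$, and $\partial_s\Phi=e^{s-1}\mathbf Ef(S[s])+\sum_iw^i(S)$. For $s>0$ and $\pi\in\mathcal C_s$, the deviations to $O^i$ and monotone submodularity give

$$\mathbf E_\pi\sum_iw^i(S)\ge e^{s-1}\big[f(O)-\mathbf E_\pi f(S[s])\big]-c(O).$$

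The integrand in (13) is thus at least $e^{s-1}f(O)-c(O)$, and $\Phi(0,\cdot)=0$. ∎

### C. Finite-Time Performance of the Price Ramp

We now return to the utilities (1), in which only the price changes. Put

$$\Gamma=m\mu d,\qquad\kappa=\frac\varepsilon{\varepsilon+\rho-\varepsilon\rho}.$$

**Theorem 3.2:** Assume (A1), (A2) and (7). Algorithm 2.2 satisfies the following.

1. *General bound:* For every $n\ge1$,
$$\mathbf EW_{K_n}(S_{n+1})\ge H(\kappa K_n)-F\Big[K_0+\frac{\Gamma\rho^2T}2+\frac{n\varepsilon md\sigma^2}\mu\Big].\tag{14}$$
2. *Slow ramp:* Let $\sigma=0$ and $\delta\in(0,1)$, and choose
$$\rho=\frac\delta{\varepsilon^{-1}+\Gamma\ln(e/\delta)},\qquad T=\Big\lceil\frac{\ln(1/\delta)}\rho\Big\rceil.\tag{15}$$
Then for every $n>T$,
$$\mathbf EW_1(S_n)\ge\int_0^1\frac{V(K)}K\,dK-2\delta F.\tag{16}$$
3. *Ramp of any speed:* If $\sigma=0$, then for every $n>T$,
$$\mathbf EW_1(S_n)\ge\int_0^1p(\min\{K,\kappa\})\,dK-F\Big[2K_0+\frac{\Gamma\rho^2T}2+\rho\sqrt{2\Gamma/\varepsilon}\Big].\tag{17}$$

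*Interpretation of Theorem 3.2:* For on/off sensors with $\mu=2d+1$, part 2 takes

$$T=O\big(\delta^{-1}(d^2+\varepsilon^{-1})\ln^2(e/\delta)\big)$$

periods. This does not depend on the costs, on the number of targets, or on $N$ except through $d$. The guarantee holds at each later period, with no time averaging. Part 1 shows that one ramp also serves every intermediate exchange rate between utility and energy.

Noise can be offset by inertia. With $\varepsilon=1/\Gamma$ and the choice (15), the noise term in the bracket of (14) at $n=T$ is $O(md\sigma^2\mu^{-1}\delta^{-1}\ln^2(e/\delta))$.

Part 3 covers matched time scales. Take $\rho=r\varepsilon$ and $T=\lceil\rho^{-1}\ln(1/\varepsilon)\rceil$, and let $\varepsilon\to0$. The bracket in (17) vanishes, and the lag of the filters only flattens the curve $p$ beyond the price $1/(1+r)$.

*Proof:* Fix a joint action $O$, and consider the deviation in which sensor $i$ adds $O^i$ to its current mode. By (A1) and (A2), at price $K$,

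$$\sum_{i,a}g^i(a,a\cup O^i;S)\ge K\sum_i[f(S\cup O^i)-f(S)]-c(O)\ge W_K(O)-Kf(S).\tag{18}$$

For any sequence write $\bar y_t=\varepsilon\sum_{\tau=1}^t(1-\varepsilon)^{t-\tau}y_\tau$. Since $y_t=\bar y_t+\lambda(\bar y_t-\bar y_{t-1})$,

$$\sum_{t\le n}y_t=\sum_{t\le n}\bar y_t+\lambda\bar y_n.\tag{19}$$

Take $y_t=K_tf(S_t)\ge0$. Let $O_t$ maximize $W_{\bar K_t}$, which is a deterministic choice, and put

$$G_t=\sum_{i,a}R^i_t(a,a\cup O_t^i)^+.$$

Average (18) over periods $1,\dots,t$ with the weights above and $O=O_t$. The weights sum to at most 1, $c(O_t)\ge0$, and the noise has mean zero. Therefore

$$\mathbf E\bar y_t\ge V(\bar K_t)-\mathbf EG_t.\tag{20}$$

The term $a=O^i_t$ of $G_t$ vanishes, so each sensor contributes at most $m$ terms. Since $m\sum_i\mu_i\le\Gamma F$, the Cauchy–Schwarz inequality gives

$$G_t\le\sqrt{\Gamma FD_t},\qquad\text{and hence}\qquad\rho G_t\le\frac{D_t}2+\frac{\rho^2\Gamma F}2.\tag{21}$$

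Now use Lemma 3.1 with $\Phi_t=W_{K_t}$, and let $n'=\min(n,T)$. We have $W_{K_0}(S_1)=0$, and $K_t-K_{t-1}=\rho K_t$ for $t\le T$. Thus

$$\mathbf EW_{K_n}(S_{n+1})\ge\rho\sum_{t\le n'}\mathbf Ey_t+\frac12\sum_{t\le n}\mathbf ED_t+\frac\lambda2\mathbf ED_n-\frac{n\varepsilon md\sigma^2}\mu F.\tag{22}$$

Substitute (19)–(21). The terms $D_t/2$ cancel for $t\le n'$, and we obtain

$$\mathbf EW_{K_n}(S_{n+1})\ge\rho\sum_{t\le n'}V(\bar K_t)+\rho\lambda\,\mathbf E\bar y_{n'}-F\Big[\frac{\Gamma\rho^2T}2+\frac{n\varepsilon md\sigma^2}\mu\Big].\tag{23}$$

It remains to evaluate the sum. For $t\le T$, a geometric series gives

$$\bar K_t=\kappa\big(K_t-(1-\varepsilon)^tK_0\big).$$

Because $V$ is $F$-Lipschitz and $\rho\kappa\lambda=1-\kappa$, replacing $\bar K_t$ by $\kappa K_t$ changes $\rho\sum_tV(\bar K_t)$ by at most $(1-\kappa)K_0F$. Since $p$ is nondecreasing,

$$\rho V(\kappa K_t)=(\kappa K_t-\kappa K_{t-1})\,p(\kappa K_t)\ge H(\kappa K_t)-H(\kappa K_{t-1}).$$

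Together with $H(\kappa K_0)\le\kappa K_0F$, this yields

$$\rho\sum_{t\le n'}V(\bar K_t)\ge H(\kappa K_n)-K_0F.\tag{24}$$

As $\bar y_{n'}\ge0$, part 1 follows.

For part 2, the choice (15) gives $K_0\le\delta$ and $\rho T\le\ln(e/\delta)$. Also $H(1)-H(\kappa)\le(1-\kappa)F\le\rho F/\varepsilon$. The total error is at most $F[\delta+\rho/\varepsilon+\Gamma\rho\ln(e/\delta)]=2\delta F$.

For part 3, keep the term $\rho\lambda\mathbf E\bar y_T$ in (23). Inequality (22) at $n=T$ and the bound $W_1\le F$ give $\lambda\mathbf ED_T\le2F$. By (20) and (21),

$$\rho\lambda\,\mathbf E\bar y_T\ge\rho\lambda\,[V(\kappa)-\kappa K_0F]-\rho\lambda\sqrt{\Gamma F\,\mathbf ED_T}\ge(1-\kappa)p(\kappa)-K_0F-F\rho\sqrt{2\Gamma/\varepsilon}.$$

Combining this with (23) and (24) proves (17). ∎

### D. Limits of Constant Prices and of Centralized Scheduling

**Theorem 3.3:**

1. Under (A1) and (A2), every correlated equilibrium at price $K\in(0,1]$ has expected net utility at least $B(K)$.
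2. For every profile (10) and every $\eta>0$, there is one coverage network with that profile such that, for every $K>0$:
   - **a)** some pure Nash equilibrium at price $K$ has net utility at most $B(K)+\eta$;
   - **b)** for every $\varepsilon$ and all sufficiently large $\mu$ in (7), Algorithm 2.1 with exact estimates, started asleep at the constant price $K$, has $\limsup_n\mathbf EW_1(S_n)\le B(K)+\eta$.

*Interpretation of Theorem 3.3:* Part 2b uses the same learning rule and initial state as Theorem 3.2, and lets the manager choose $K$ with full knowledge of the network.

Part 2a applies to every pricing policy. Sensors that always play the indicated equilibrium for the announced price have no positive regret, yet never exceed $\max_KB(K)+\eta$. Thus (16) cannot be deduced from equilibrium tracking alone.

The ratio of area to rectangle is unbounded. Take $a_j=4^j$ and $b_j=(1-2^{-j})a_j$ in (10). The $j$th term of $p(K)$ is at least $a_j(K-1+2^{-j})^+$, so $H(1)\ge J/2$. That term is at most $2^j$ and vanishes unless $2^j<1/(1-K)$, so $B(K)\le2$ for all $K$.

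*Proof:* Let $\pi$ be a correlated equilibrium at price $K$. By (18), $\mathbf E_\pi f\ge p(K)$. The deviation to sleep gives $\mathbf E_\pi u^i_K\ge0$, and submodularity gives $\sum_iu^i_K\le W_K$. Hence

$$\mathbf E_\pi W_1=(1-K)\mathbf E_\pi f+\mathbf E_\pi W_K\ge B(K).$$

Part 2 is proved in the Appendix. ∎

**Theorem 3.4:** Fix a nonzero profile (10) with rational coefficients, and fix $\eta>0$. Unless P = NP, no polynomial-time algorithm finds a joint action with $W_1\ge H(1)+\eta$ on every coverage network with that profile. Unless NP = RP, no randomized polynomial-time algorithm does so in expectation.

*Interpretation of Theorem 3.4:* The scheduler is given the entire network and its exact profile. In the worst case it still cannot improve on the area that the sensors attain in (16).

*Proof:* We use the following extension of Feige's theorem [20], due to Ezra, Feldman and Schlesinger [21, Proposition 3.2]. Fix $M>1$ and $\eta'\in(0,1/e)$. The input is an integer $k$ and a family of sets, each containing a fraction $1/k$ of a finite universe. Let $\varphi(S)$ be the fraction covered by a subfamily $S$. It is NP-hard to distinguish between these cases:

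- **Yes:** Some $k$ sets cover the universe.
- **No:** Every subfamily of size $\beta k$ with $\beta\le M$ has $\varphi(S)\le1-e^{-\beta}+\eta'$.

Let $A=\sum_ja_j$, $M=\max_ja_j/b_j$ and $\eta'=\min\{\eta/(2A),1/4\}$. Form $J$ disjoint copies of the input, with one sensor for each set. Give copy $j$ the utility $a_j\varphi$ and the cost $b_j/k$ per sensor.

Since $\varphi(S)\le|S|/k$, copy $j$ has $W_K(S)\le(Ka_j-b_j)\varphi(S)\le(Ka_j-b_j)^+$. In the Yes case this bound is attained, so the network has the prescribed profile.

In the No case, a set of size $\beta k$ in copy $j$ has negative net utility if $\beta>M$. Otherwise its net utility is at most

$$a_j(1-e^{-\beta}+\eta')-b_j\beta\le a_j-b_j-b_j\ln(a_j/b_j)+a_j\eta'.$$

So every joint action has $W_1\le H(1)+\eta/2$, where $H$ refers to the prescribed profile.

Running the supposed algorithm for its polynomial time bound and evaluating its output therefore distinguishes the two cases. In the Yes case a randomized algorithm exceeds $H(1)+3\eta/4$ with probability at least $\eta/(4A)$, because $W_1\le A$. Repetition then gives NP = RP. ∎

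### E. Moving Targets and Network Lifetime

The lifetime in [1] ends when the first battery is exhausted, and the end user cares about poorly observed targets. We handle both concerns by combining the ramp with virtual queues [22].

Let the target configuration $\theta_n$ be a finite, irreducible, aperiodic Markov chain, independent of the sensors' random choices. For each $\theta$, the utilities $f_r(\theta,\cdot)\in[0,1]$ satisfy (A1). From any state, the probability that a given function $f_r(\theta_n,\cdot)$ changes in one period is at most $\gamma$. Sensor $i$ spends energy $e_i(S^i)$ per period, where the $e_i$ satisfy (A2).

A *specification* consists of utility levels $f_r^*$ and energy rates $e_i^*>0$. It is *centrally feasible* if some randomized rule $\theta\mapsto O$ has $\mathbf Ef_r(\theta,O)\ge f^*_r$ and $\mathbf Ee_i(O^i)\le e^*_i$ for all $r$ and $i$, with $\theta$ stationary.

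**Algorithm 3.1: Repeated Ramps With Local Counters:** Fix $\beta>0$ and $\delta\in(0,1)$. Take $\rho,T$ from (15), and divide time into epochs of $L=\lceil T/\delta\rceil$ periods. Keep a counter $Y_r$ for each target and $Z_i$ for each sensor, initially zero. In each epoch:

1. Record the current configuration $\theta$, put the sensors to sleep, and reset their regrets.
2. Run Algorithm 2.2 for $L$ periods with $f=\sum_rY_rf_r(\theta,\cdot)$, $c_i=Z_ie_i$, exact estimates and inertia (7).
3. Let $\hat f_r$ and $\hat e_i$ be the epoch averages of the utility actually delivered and the energy spent. Update
$$Y_r\leftarrow\big(Y_r+(1-e^{-\beta})f^*_r-4\delta-\hat f_r\big)^+,\qquad Z_i\leftarrow\big(Z_i+\hat e_i-\beta e^*_i\big)^+.$$

**Theorem 3.5:** In this model, suppose the specification is centrally feasible and $\gamma L\le\delta$. Then almost surely, for every target $r$ and sensor $i$,

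$$\liminf_{n\to\infty}\frac1n\sum_{t\le n}f_r(\theta_t,S_t)\ge(1-e^{-\beta})f^*_r-4\delta,\qquad\limsup_{n\to\infty}\frac1n\sum_{t\le n}e_i(S^i_t)\le\beta e^*_i.$$

*Interpretation of Theorem 3.5:* Give sensor $i$ a battery of size $\tau e_i^*$, enough for lifetime $\tau$ at the specified rate. As $\tau\to\infty$, every battery lasts at least $(1-o(1))\tau/\beta$ periods. The choice $\beta=1$ keeps the full lifetime. A sensor uses only its own counter and those of the targets it sees.

*Proof:* Let $U_k=(Y,Z)$ and $\theta^{(k)}$ be the counters and the configuration at the start of epoch $k$. Condition on the history up to that time.

During the first $T$ periods, (22) gives $\mathbf EW_1\ge0\ge H(1)-F$. Afterwards (16) applies. The expected epoch average of $W_1$ is therefore at least $H(1)-3\delta F$, and $F\le\sum_rY_r$. Each target's utility function changes during the epoch with probability at most $\delta$. Applying (9) to the feasible rule gives

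$$\mathbf E\Big[\sum_rY_r\hat f_r-\sum_iZ_i\hat e_i\Big]\ge\sum_rY_r\big[(1-e^{-\beta})\tilde f_r(\theta^{(k)})-4\delta\big]-\beta\sum_iZ_i\tilde e_i(\theta^{(k)}),$$

where $\tilde f_r(\theta)$ and $\tilde e_i(\theta)$ are the conditional means under that rule.

Square the counter updates and take expectations. For a constant $C$,

$$\mathbf E\|U_{k+1}\|^2-\mathbf E\|U_k\|^2\le C+2\,\mathbf E\langle U_k,\omega(\theta^{(k)})\rangle,$$

where $\omega_r=(1-e^{-\beta})(f_r^*-\tilde f_r)$ and $\omega_i=\beta(\tilde e_i-e_i^*)$. The stationary mean of $\omega$ is nonpositive and $U_k\ge0$, so we may replace $\omega$ by its centered version.

The sampled chain is irreducible. Its Poisson equation therefore has a solution $\chi$, with $\omega(\theta)=\chi(\theta)-\mathbf E[\chi(\theta^{(k+1)})\mid\theta^{(k)}=\theta]$. Hence

$$\sum_{k\le k'}\mathbf E\langle U_k,\omega(\theta^{(k)})\rangle=\sum_{k\le k'}\mathbf E\langle U_k,\chi(\theta^{(k)})-\chi(\theta^{(k+1)})\rangle=O(k'),$$

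by summation by parts, since $U_k$ has bounded increments.

Thus $\mathbf E\|U_k\|^2=O(k)$. The Borel–Cantelli lemma along $k=j^2$, together with bounded increments, gives $U_k/k\to0$ almost surely. Each counter is at least the sum of its untruncated increments, and both conclusions follow. ∎

## IV. NUMERICAL EVALUATION OF THE GUARANTEES

Let $\ell(S)=F-f(S)+c(S)$ be the *loss*, that is, missed utility plus energy, and let $\ell^*$ be its minimum. Assume (A1) and (A2), and suppose $f(a)\le\Delta c_i(a)$ for every mode $a$, where $\Delta\ge2$.

Then $f\le\Delta c$, so $F\le\Delta\ell^*$. Evaluating $p(K)$ at a minimizer of $\ell$ gives $F-p(K)\le\ell^*/K$. Thus

$$F-p(K)\le\ell^*\min\{\Delta,1/K\}.$$

Substituting this in Theorems 3.2 and 3.3 gives Table I. The entries are evaluations of the proved bounds in the limit of vanishing error terms, and no simulation is involved.

**TABLE I. Guaranteed ratio of expected loss to optimal loss**

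| Pricing | Bound | $\Delta=4$ | $\Delta=100$ | $\Delta=10^4$ |
|---|---|---|---|---|
| Equilibrium at $K=1$ | $\Delta$ | 4 | 100 | 10000 |
| Equilibrium at $K=\Delta^{-1/2}$ | $2\sqrt\Delta-1$ | 3 | 19 | 199 |
| Matched ramp, $\rho=\varepsilon\to0$ | $2+\ln(\Delta/2)$ | 2.69 | 5.91 | 10.52 |
| Slow ramp | $1+\ln\Delta$ | 2.39 | 5.61 | 10.21 |

For the profile $(K\Delta-1)^+$, the network of Theorem 3.3 shows that the first row is tight and that no constant price improves the second. The networks of Theorem 3.4 show that improving the last row is NP-hard.

## V. CONCLUSION

For monotone submodular utility and costs that are additive across sensors, regret matching with sufficient inertia needs only a rising price to match the best worst-case guarantee of efficient centralized scheduling. The match holds in expectation, up to an additive error, and separately for every profile. A constant price does not suffice.

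Two questions remain. Theorem 3.1 allows channel contention, but we have no explicit optimal guarantee in that case. We also do not know whether the quadratic dependence on the density $d$ in Theorem 3.2 is necessary for this learning rule.

## APPENDIX
## NETWORKS ON WHICH EVERY CONSTANT PRICE FAILS

We prove part 2 of Theorem 3.3. Profiles and net utilities add over disjoint networks, and disjoint networks evolve independently. It therefore suffices to treat $V(K)=(Ka-b)^+$. Here we use $p(K)=(a-b/K)^+$ for all $K>0$.

*Construction:* Fix integers $M,Q\ge2$. Put $h=(1-b/a)/M$ and $k_j=b/a+jh$ for $0\le j\le M$. Let

$$w_j=p(k_{j+2})\quad(j\le M-2),\qquad w_{M-1}=w_M=a.$$

There is one *efficient* sensor with value $a$ and cost $b$. For each level $j=0,\dots,M$ there are $Q^{j+1}$ further sensors with value $w_j$ and cost $k_jw_j$. Let $f(S)$ be the largest value in $S$, with $f(\emptyset)=0$. This is a coverage function with nested fields of view. Since $k_j\ge b/a$ and $w_j\le a$, we have $\max_SW_K(S)=(Ka-b)^+$ for all $K$.

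*Equilibria:* If $K\le k_0$, the sleeping state is an equilibrium that the algorithm never leaves, and its net utility is zero.

Otherwise let $j$ be the largest index with $k_j<K$. Call a sensor *blocking* if its level $l$ is $j$ or $j-1$. Then $k_l<K$ and $w_l\ge p(K)$. If it alone is active, its utility $(K-k_l)w_l$ is positive. A sleeping sensor with value $w$ and cost $c'$ would gain

$$K(w-w_l)^+-c'\le\max\{Kp(K)-Kw_l,\,0\}=0.$$

This state is therefore a pure Nash equilibrium, with net utility $(1-k_l)w_l$.

If $l\ge M-1$, this net utility is at most $ha$. Otherwise $k_l<K\le k_{l+2}\le1$. Since $p$ is $(a^2/b)$-Lipschitz, the net utility is then at most

$$(1-K+2h)\big(p(K)+2ha^2/b\big)=B(K)+O(h),$$

uniformly in $K$. Choose $M$ so that the excess over $B(K)$ is at most $\eta/3$ in both cases. This proves part 2a.

*Dynamics:* While all sensors sleep, a sensor of level $l$ wakes after period $n$ with probability

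$$\big(1-(1-\varepsilon)^n\big)(K-k_l)^+/\mu.$$

The efficient sensor has the same probability as a sensor of level 0. Some sensor eventually wakes, almost surely. As $\mu\to\infty$, the first to wake is unique with probability tending to 1, and its identity is distributed in the limit in proportion to the weights $(K-k_l)^+$.

If $j=0$, it is nonblocking with limiting probability $1/(Q+1)$. If $j\ge1$, there are at most $2Q^{j-1}$ nonblocking sensors of positive weight. Each has weight at most $(M+1)(K-k_{j-1})$, because $K-k_{j-1}\ge h$. Level $j-1$ alone has total weight $Q^j(K-k_{j-1})$. In both cases the limiting probability of a nonblocking first sensor is at most $2(M+1)/Q$. Choose $Q$ to make this at most $\eta/(3a)$.

While a blocking sensor alone is active, its regret for not sleeping is nonpositive. The positive regrets of all other sensors shrink by a factor of at most $1-\varepsilon$ in each period. The probability of any further move is therefore at most $NK/(\varepsilon\mu)$.

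For large $\mu$, the network thus stays forever in one of the equilibria above with probability at least $1-2\eta/(3a)$. Since $W_1\le a$, part 2b follows. ∎
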